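\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}

\title[Any Information Exponent in Logarithmic Time]{Mean-Field Dynamics Can Learn Polynomials of Any Information Exponent in Logarithmic Time}
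\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chen and Ge proved that the mean-field flow of a two-layer network stays on a loss plateau for any constant time when the target has their reflective property. We study how far this time horizon can be extended. For a target on $\bR^d$ with information exponent $k\ge3$, the natural guess is $d^{k/2-1}$. We prove this lower bound, up to logarithmic factors, for all centered subspace-sparse polynomials and all admissible learning rates. Without centering it fails. With one fixed bounded activation and two rounds of layer-wise training, the flow learns in time $O(\log d)$ every single-index polynomial with $k\ge 3$ that is neither centered nor even. The logarithm is optimal for this activation, and both conditions on the target are necessary. For example, for odd $k\ge3$, learning the Hermite polynomial $\He_k$ takes time at least $d^{k/2-1-o(1)}$, while learning $1+\He_k$ takes time $\Theta(\log d)$.
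\end{abstract}

\maketitle

\section{Introduction}

The mean-field flow describes the training of a wide two-layer neural network with small step sizes. A basic question is how long this flow needs to find the few directions on which a target function depends. Consider Gaussian input $x\sim\calN(0,I_d)$ and a subspace-sparse polynomial $f^*(x)=h^*(x_V)$, where $x_V$ is the projection of $x$ onto an unknown subspace $V$ of fixed dimension $p$. Building on \cite{ABM22}, Chen and Ge \cite{CG24} introduced the reflective property. They proved that it keeps the loss away from zero on every time interval $[0,T]$ as $d\to\infty$, whatever the learning rates of the two layers. The time $T$ is a constant, and they point out that longer training may succeed.

There is a standard guess for how much longer the training has to be. Let $k$ be the information exponent of $h^*$, that is, the lowest positive degree in its Hermite expansion. The overlap $u$ of an isolated neuron with $V$ starts at order $d^{-1/2}$ and obeys $\dot u\approx u^{k-1}$. It therefore escapes in time $\log d$ if $k=2$ and in time $d^{k/2-1}$ if $k\ge3$. This scaling underlies the theory of information and leap exponents \cite{BGJ21,ABM23,BBP23}, and the known guarantees for mean-field flows on the sphere agree with it. The time is logarithmic for certain quartic targets with a quadratic component \cite{MHDGM23} and polynomial in $d$ for $k\ge4$ \cite{GWB25}. One would thus expect the lower bound of \cite{CG24} to persist for polynomial time when $k\ge3$. We show that this is true for centered targets and false in general.

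\medskip
\paragraph{\textbf{Our contribution and related works}}
Our first contribution is a set of lower bounds beyond constant time (Theorem~\ref{thm:lower}). They hold for every $p$, for the unprojected flow on both layers, and uniformly over the learning rates. For $k\ge3$, the plateau lasts for time $d^{k/2-1-o(1)}$ if $h^*$ is centered, and for time $d^{1/3-o(1)}$ if $h^*$ is even. The closest results that we know of are the constant-time bounds of \cite{ABM22,CG24} and the bounds of Barzilai and Shamir \cite{BS26} on the number of steps of stochastic gradient descent (SGD). The latter concern networks that are narrow compared with $d$, or wide networks with the correlation loss, under which neurons do not interact.

Our second and main contribution shows that the interaction can remove the information exponent from the order of the training time. If $p=1$, $k\ge3$, and $h^*$ is neither centered nor even, then the flow reaches any fixed accuracy in time $O(\log d)$ (Theorem~\ref{thm:upper}). The construction satisfies all hypotheses of the lower bound in \cite{CG24}. It uses one bounded activation and the initialization $w\sim\calN(0,I_d/d)$, and no parameter is ever reset or averaged. Hence no assumption on $k$ allows that lower bound to be extended past order $\log d$. Together, the two theorems determine which single-index polynomials with $k\ge3$ can be learned in time $d^{o(1)}$ (Corollary~\ref{cor:dichotomy}). Polynomial width suffices for the construction (Corollary~\ref{cor:width}).

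The signal that we use is known. For odd $\ell$, the force $u^{\ell-1}$ has a nonzero average over random weights. This is the basis of the partial trace method \cite{HSSS16}, of gradient descent averaged over replicas \cite{BCR20}, and of landscape smoothing \cite{DNGL23}. Those algorithms are designed to compute the average. What is new here is that the gradient flow of the square loss computes it and then amplifies it exponentially. The mechanism differs from batch reuse \cite{DTAPZK24,LOSW24}, which in effect transforms the labels and lowers the information exponent. Adding a constant to $h^*$ leaves that exponent unchanged. Alignment of small weights before they grow is familiar from small initializations \cite{ABP21}, whereas our weights start at unit norm. The last step of our training, a convex fit of the second layer, follows \cite{ABM22,CG24}.

\medskip
\paragraph{\textbf{Technical challenges}}
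The signal has size $d^{-(\ell-1)/2}$, where $\ell$ is the lowest odd degree in $h^*$. This is far below the $d^{-1/2}$ fluctuations of the initialization, so a comparison with the limit $d=\infty$ cannot detect it. We compare instead with the flow for the even part of $h^*$ in the same dimension. For the lower bounds, a direct Gr\"onwall argument is of no use beyond logarithmic time. We replace it by energy dissipation for centered targets and by an angular estimate for even ones.

\medskip
\paragraph{\textbf{Organization}}
Section~\ref{sec:prelim} fixes the setting. Sections~\ref{sec:nec} and~\ref{sec:suf} state the lower and upper bounds and outline their proofs, and Section~\ref{sec:conc} discusses limitations. Complete proofs are in the appendices.

\section{Preliminaries on Mean-Field Dynamics}\label{sec:prelim}

We write $\|\cdot\|$ for the norm of $L^2(\calN(0,I_d))$ and $|\cdot|$ for the Euclidean norm. The letters $G,G_1,G_2,G_3$ denote independent standard normal variables. The polynomial $h^*$ is nonconstant, with degree $n$, information exponent $k$, and mean $c_0$. It is \emph{centered} if $c_0=0$ and \emph{even} if $h^*(-z)=h^*(z)$.

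\medskip
\paragraph{\textbf{Mean-field dynamics}}
For a function $g$, put $\Psi_g(w)=\bE_x[g(x)\sigma(w^\top x)]$. A neuron starts from $(a_0,w_0)\sim\rho_0$ and follows
\begin{equation}\label{eq:flow}
\dot a_t=\xi_a(t)\Psi_{g_t}(w_t),\qquad \dot w_t=\xi_w(t)\,a_t\nabla\Psi_{g_t}(w_t),
\end{equation}
where $f_t(x)=\bE[a_t\sigma(w_t^\top x)]$ is the network and $g_t=f^*-f_t$ is the residual. The law $\rho_t$ of $(a_t,w_t)$ is the solution of the mean-field equation \cite{MMM19,CG24}, and the loss is $\calE(\rho_t)=\frac12\|g_t\|^2$. We use the hypotheses of \cite[Theorem 3.4]{CG24}, leaving out only the degenerate case $\rho_a=\delta_0$.

\begin{assumption}\label{asp:basic}
For some $K\ge1$:
\begin{itemize}
\item[(i)] $\sigma\in C^2(\bR)$, and $|\sigma|,|\sigma'|,|\sigma''|\le K$.
\item[(ii)] $\xi_a,\xi_w:[0,\infty)\to[0,K]$ are Lipschitz and have infinite integrals.
\item[(iii)] $\rho_0=\rho_a\times\calN(0,I_d/d)$, where $\rho_a\ne\delta_0$ is symmetric and supported in $[-K,K]$.
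\end{itemize}
\end{assumption}

The data $p,h^*,\sigma,\rho_a,K$ are fixed as $d\to\infty$, while the learning rates may depend on $d$. Constants $c,C>0$, and the meaning of ``large $d$'', depend only on the fixed data. The notation $\tO$ hides powers of $\log d$.

Since $f_0=0$ and
\begin{equation}\label{eq:energy}
-\frac{d}{dt}\calE(\rho_t)=\bE\big[\xi_a\Psi_{g_t}(w_t)^2+\xi_wa_t^2|\nabla\Psi_{g_t}(w_t)|^2\big]\ge \frac1K\,\bE\big[\dot a_t^2+|\dot w_t|^2\big],
\end{equation}
we have $\|g_t\|\le\|f^*\|$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:basic}
|\Psi_g|+|\nabla\Psi_g|+\|\nabla^2\Psi_g\|_{\mathrm{op}}\le C\|g\|,\qquad |a_t|\le K+C\int_0^t\xi_a .
\end{equation}
The \emph{plateau} is $\calE_*=\frac12\|f^*-c_0\|^2$, the loss of the best constant. Expanding the square,
\begin{equation}\label{eq:plateau}
\calE(\rho_t)\ge\calE_*-\bE_x[(f^*-c_0)f_t].
\end{equation}

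\medskip
\paragraph{\textbf{Symmetry and typical neurons}}
The flow commutes with orthogonal transformations of $V^\perp$ (see also \cite{HC23}). Hence
\[
w_t=u_t+r_te,\qquad u_t\in V,\quad r_t\in\bR,\quad r_0>0,
\]
where $e$ is constant in time, uniform on the unit sphere of $V^\perp$, and independent of $\theta_0$. Here $\theta_t=(a_t,u_t,r_t)$, which is a function of $\theta_0$. The potential $\Psi_{g_t}$ depends only on $(u,r)$ and is even in $r$. We call a neuron \emph{typical} if it starts in
\[
\Omega=\{|u_0|\le\delta,\ |r_0-1|\le\delta\},\qquad \delta=d^{-1/2}\log d .
\]
Gaussian concentration gives $\bP(\Omega^c)\le Ce^{-c\log^2d}$, which is smaller than any power of $1/d$.

\medskip
\paragraph{\textbf{Hermite expansions}}
For unit vectors $e,e'$ we have $\bE_x[\He_i(e^\top x)\He_j(e'^\top x)]=j!\,(e^\top e')^j\one_{i=j}$. Likewise, conditioning $\He_j(e^\top x)$ on $x_V$ keeps its degree and multiplies its norm by $|e_V|^j$. So if $q(x_V)$ has no Hermite component of degree below $j$, then
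\begin{equation}\label{eq:hermite}
|\bE_x[q(x_V)\varphi(w^\top x)]|\le(|w_V|/|w|)^j\,\|q\|\,\|\varphi(w^\top\cdot)\|.
\end{equation}
Finally, set $m_j(r)=\bE[\sigma^{(j)}(rG)]$ and $m=m_0$. Integration by parts gives $m'(r)=r\,m_2(r)$.

\section{Necessary Conditions for Learning in Logarithmic Time}\label{sec:nec}

\subsection{Lower Bounds beyond Constant Time}

If $k\ge2$, then $\bE_z[h^*(z)z]=0$, so $h^*$ has the reflective property of \cite{CG24} with respect to the whole space $V$. In this case \cite[Theorem 3.4]{CG24} states that $\calE(\rho_t)\ge\calE_*-C_T\,d^{-1/2}$ on each fixed interval $[0,T]$. The next theorem extends the interval.

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{asp:basic}, the following hold for all large $d$ and all learning rates.
\begin{itemize}
\item[(i)] If $k\ge2$ and $\bE[\sigma(G)]\ne0$, then $\calE(\rho_t)\ge\calE_*-d^{-1/8}$ for $t\le c\log d$.
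\item[(ii)] If $k\ge3$ and $h^*$ is centered, then $\calE(\rho_t)\ge\calE_*-d^{-1}$ for $t\le d^{k/2-1}/\log^{4k}d$.
\item[(iii)] If $k\ge3$ and $h^*$ is even, then $\calE(\rho_t)\ge\calE_*-d^{-1}$ for $t\le d^{1/3}/\log d$.
\end{itemize}
\end{theorem}

Part (ii) says that on a centered target, infinitely many interacting neurons escape no faster than a single one, up to logarithmic factors. Part (i) is much weaker, but Section~\ref{sec:suf} shows that it is sharp for every $k\ge3$.

\subsection{Proof Sketch for Theorem~\ref{thm:lower}}

For (i), we compare the flow with the one for the constant target $c_0$. In that flow the second layer is bounded for all time, so the stability argument of \cite{ABM22,CG24} loses only a factor $e^{Ct}$.

For (ii), the loss starts on the plateau and can drop by at most $O(\delta^k)$ while the overlaps are $O(\delta)$. By \eqref{eq:energy}, the root mean square displacement is then $O(\sqrt{t\delta^k})$, which is $o(d^{-1/2})$ on the stated interval. It remains to exclude a small set of fast neurons. On $\Omega$, the potential and its gradient are close to polynomials of bounded degree in $p+1$ variables. The maximal speed is therefore controlled by the mean square speed.

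For (iii), the network is even, and we show that it is within $O((1+t)\delta^2)$ of a radial function. A radial residual changes the norms of the weights but not their directions. The details are in Appendix~\ref{app:nec}.

\section{Sufficient Condition for Learning in Logarithmic Time}\label{sec:suf}

\subsection{Training Procedure and Convergence Guarantee}

We now take $p=1$ and consider the targets that parts (ii) and (iii) of Theorem~\ref{thm:lower} do not cover:
\begin{equation}\label{eq:target}
f^*(x)=h^*(v^\top x),\qquad h^*=c_0+\sum_{j=3}^nc_j\He_j,\qquad c_0\ne0,\quad h^*\text{ not even},
\end{equation}
where $|v|=1$. Let $\ell\ge3$ be the smallest odd index with $c_\ell\ne0$.

\begin{assumption}\label{asp:act}
The activation $\sigma$ is smooth, and it and each of its derivatives are bounded. Moreover:
\begin{itemize}
\item[(i)] $\sigma(0),\sigma'(0),\sigma''(0)>0$, and $\sigma^{(j)}(0)\ne0$ for $j\le n$.
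\item[(ii)] For some $r_*>1$, we have $m'>0$ on $(0,r_*)$, $m'(r_*)=0$, and $m''(r_*)<0$.
\item[(iii)] $m_1(r_*)>0$ and $m_\ell(r_*)\ne0$.
\end{itemize}
\end{assumption}

These conditions are stable under small smooth perturbations of $\sigma$. The Gaussian bump $\sigma(\zeta)=e^{-(\zeta-2)^2/2}$ satisfies them for all $n$ and $\ell$ simultaneously (Appendix~\ref{app:bump}).

Algorithm~\ref{alg} consists of two rounds of layer-wise training. Only one layer moves at a time. We may therefore replace each constant learning rate by a $1$-Lipschitz bump with the same integral, which reparametrizes time and adds $O(1)$ to the total. After Step 4 we set $\xi_a=\xi_w=1$, through a Lipschitz ramp, and the loss cannot increase. Assumption~\ref{asp:basic} is then satisfied.

\begin{algorithm}[ht]
\caption{Two rounds of layer-wise training}\label{alg}
\begin{algorithmic}[1]
\Require $\rho_0=\rho_a\times\calN(0,I_d/d)$, with $\rho_a$ uniform on $\{\pm\alpha,\pm2\alpha,\dots,\pm M\alpha\}$.
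\State Run \eqref{eq:flow} with $(\xi_a,\xi_w)=(0,1)$ for time $T_1$.
\State Run \eqref{eq:flow} with $(\xi_a,\xi_w)=(1,0)$ for time $T_2$.
\State Run \eqref{eq:flow} with $(\xi_a,\xi_w)=(0,1)$ for time $T_3$.
\State Run \eqref{eq:flow} with $(\xi_a,\xi_w)=(1,0)$ for time $T_4$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $h^*$ be as in \eqref{eq:target}, let Assumption~\ref{asp:act} hold, and let $M=n+1$. For every sufficiently small $\alpha>0$ there is $C>0$ with the following property. For all large $d$ and all $\epsilon\in[1/\log d,1]$, there are times $T_1,\dots,T_4$, independent of $v$, such that the flow of Algorithm~\ref{alg} satisfies
\[
\calE(\rho_t)\le\epsilon\qquad\text{for all }t\ge C\big(\log d+\epsilon^{-(n+1)}\big).
\]
\end{theorem}

The theorem applies to $1+\He_k+\He_{k+1}$ for every $k\ge3$, and to $1+\He_k$ for odd $k\ge 3$. Assumption~\ref{asp:act} implies $m(1)>m(0)>0$. Hence, by Theorem~\ref{thm:lower}(i), no learning rates achieve time $o(\log d)$ with such an activation. Combining the two theorems gives a classification.

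\begin{corollary}\label{cor:dichotomy}
For $p=1$ and $k\ge3$, the following are equivalent.
\begin{itemize}
\item[(a)] Some flow satisfying Assumption~\ref{asp:basic} has loss $o(1)$ at a time $O(\log d)$.
\item[(b)] Some such flow has loss at most $\calE_*-c$, for a constant $c>0$, at a time $d^{o(1)}$.
\item[(c)] $h^*$ is neither centered nor even.
\end{itemize}
\end{corollary}

The direction $v$ is in fact found during Step 1. This needs no schedule, and it holds even when the second layer is fixed at random signs $\pm\alpha$.

\begin{proposition}\label{prop:align}
Let $h^*$ be as in \eqref{eq:target}, let Assumption~\ref{asp:act} hold, let $M\ge1$, and let $\alpha$ be sufficiently small. Take $T_1=C_1\log d$, where $C_1$ is any sufficiently large constant. For large $d$, every typical neuron with $a_0<0$ has $w_{T_1}\ne0$, and the angle between $w_{T_1}$ and the line $\bR v$ is at most $1/d$.
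\end{proposition}

\subsection{Proof Sketch for Theorem~\ref{thm:upper}}

Suppose that $c_0>0$. Since $\alpha$ is small, the network cannot fit $c_0$ in Step 1, and the residual keeps a positive mean. This mean pushes the neurons with $a_0>0$ to the sphere of radius $r_*$ and pulls those with $a_0<0$ exponentially fast towards the origin.

The neurons on the sphere feel a force proportional to $u^{\ell-1}$ in the direction $v$. It has the same sign for all of them, so the network acquires a linear term $\eta\,v^\top x$ with $|\eta|\asymp d^{-(\ell-1)/2}$. This term moves the attracting point of the other neurons from the origin to a multiple of $\eta v$. After time $C_1\log d$, their random initial components are much smaller than $\eta$, so they point along $v$.

Step 2 makes every second-layer weight positive, which turns the origin into a repelling point. In Step 3 the aligned neurons grow from size $\eta$ to a small constant size, again in time $O(\log d)$. They arrive near $n+1$ distinct multiples of $v$, and Step 4 fits $h^*$ with these features. Two points need care: the signal must have a nonzero component along the leading unstable direction, and the errors must not overtake it. They are treated in Lemmas~\ref{lem:seed} and~\ref{lem:nonlinear}.

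\section{Conclusion and Discussions}\label{sec:conc}

The lower bound of \cite{CG24} extends to time $d^{k/2-1-o(1)}$ for centered targets, but it cannot be extended past order $\log d$ for general targets with the same $k$. The training time of the mean-field flow is therefore not determined by the information or leap exponent. It can depend on whether the labels have been centered.

Our results concern time in the flow, and we claim no gain in sample complexity. The signal is polynomially small, so there is no conflict with correlational query lower bounds or with the number of SGD steps conjectured in \cite{ABM23}. The construction uses a discrete $\rho_a$ and stopping times adapted to $h^*$. We do not know whether constant learning rates also give small loss in logarithmic time. We also leave open the optimal exponent for even targets, a matching upper bound for centered targets in this setting, and the classification for $p\ge2$.

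\appendix

\section{Proofs for Section~\ref{sec:nec}}\label{app:nec}

\subsection{Proof of Theorem~\ref{thm:lower}(i)}

We need a version of the stability estimates in \cite{MMM19,ABM22,CG24} in which only the comparison trajectories must have a bounded second layer.

\begin{lemma}\label{lem:stab}
Let $(a_t,w_t)$ solve \eqref{eq:flow} on any probability space, with $\|g_0\|\le B$. On the same space, let $(\bar a_t,\bar w_t)$ solve \eqref{eq:flow} with $g_t$ replaced by a given function $\bar g_t$. Put $\bar f_t(x)=\bE[\bar a_t\sigma(\bar w_t^\top x)]$ and $\Delta_t^2=\bE[|a_t-\bar a_t|^2+|w_t-\bar w_t|^2]$. On any time interval where $|\bar a_t|\le A$,
\[
\|f_t-\bar f_t\|\le C\Delta_t,\qquad \dot\Delta_t\le C\big(\Delta_t+\|\bar g_t-f^*+\bar f_t\|\big)\quad\text{a.e.},
\]
with $C$ depending only on $A,B,K$.
\end{lemma}

\begin{proof}
The first bound follows from $\|a\sigma(w^\top\cdot)-\bar a\sigma(\bar w^\top\cdot)\|\le K|a-\bar a|+AK|w-\bar w|$. It implies $\|g_t-\bar g_t\|\le C\Delta_t+\|\bar g_t-f^*+\bar f_t\|$. For the second bound, write
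\[
a\nabla\Psi_g(w)-\bar a\nabla\Psi_{\bar g}(\bar w)=(a-\bar a)\nabla\Psi_g(w)+\bar a\big(\nabla\Psi_g(w)-\nabla\Psi_g(\bar w)\big)+\bar a\nabla\Psi_{g-\bar g}(\bar w),
\]
split $\Psi_g(w)-\Psi_{\bar g}(\bar w)$ in the same way, and apply \eqref{eq:basic} with $\|g_t\|\le B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Let $(\bar a,\bar r)$ start from $(a_0,1)$ and solve
\begin{equation}\label{eq:radial}
\dot{\bar a}=\xi_aR\,m(\bar r),\qquad \dot{\bar r}=\xi_w\bar aR\,m'(\bar r),\qquad R=c_0-\bE[\bar a\,m(\bar r)].
\end{equation}
Then $R(0)=c_0$ and $\dot R=-R\,\bE[\xi_am(\bar r)^2+\xi_w\bar a^2m'(\bar r)^2]$.

We claim that $|\bar a|\le C$ for all time. If $c_0=0$, nothing moves. Otherwise, by changing the signs of $(a,h^*)$ and of $(a,\sigma)$, we may assume that $c_0>0$ and $m(1)>0$. Then $R>0$. For a neuron with $a_0\ge0$, the weight $\bar a$ is nondecreasing as long as $m(\bar r)>0$, and $m(\bar r)$ is nondecreasing as long as $\bar a\ge0$. So $m(\bar r)\ge m(1)$ at all times for at least half of the neurons. It follows that $-\dot R\ge\frac12m(1)^2\xi_aR$. Hence $\int_0^\infty\xi_aR\le2c_0/m(1)^2$, which proves the claim.

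Set $\bar w=\bar re$ and $\bar g=f^*-c_0+R$. The variable $e^\top x$ is independent of $x_V$, and $\bE_x[f^*x_V]=0$. Therefore $\Psi_{\bar g}(\bar w)=Rm(\bar r)$ and $\nabla\Psi_{\bar g}(\bar w)=Rm'(\bar r)e$, so Lemma~\ref{lem:stab} applies. We have $\Delta_0\le Cd^{-1/2}$ and $\bar g-f^*+\bar f=\bar f-\bE_x\bar f$. With $e'$ an independent copy of $e$, the Hermite expansion gives
\[
\|\bar f-\bE_x\bar f\|^2\le C\,\bE|e^\top e'|\le Cd^{-1/2}.
\]
By Gr\"onwall's inequality, $f_t$ is within $Ce^{Ct}d^{-1/4}$ of a constant function. The result follows from \eqref{eq:plateau}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(ii)}

Although $\sigma$ is only $C^2$, averaging over $e$ smooths the potential.

\begin{lemma}\label{lem:smooth}
For large $d$, the derivatives of $\Psi_{g_t}(u,r)$ of order at most $k+2$ are bounded by $C$ on $\{\frac12\le r\le\frac32\}$, uniformly in $t$.
\end{lemma}

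\begin{proof}
Let $\varrho=|x-x_V|/\sqrt d$. For fixed $x$, the variable $e^\top x/\varrho$ has density $\pi_d(y)\propto(1-y^2/d)_+^{(d-p-3)/2}$. Direct differentiation gives $|\pi_d^{(i)}(y)|\le C(1+|y|)^ie^{-y^2/4}$ for $i\le k+2$ and large $d$. Since $\Psi_{g_t}(u+re)$ does not depend on $e$, we may average over $e$ to get
\[
\Psi_{g_t}(u,r)=\bE_x\left[g_t(x)\int\sigma(s)\,\frac1{r\varrho}\,\pi_d\Big(\frac{s-u^\top x_V}{r\varrho}\Big)ds\right].
\]
Put all derivatives on the density. The derivatives of the inner integral are then bounded by $C(1+|x_V|/\varrho)^{k+2}$. This function has bounded $L^2$ norm for large $d$, and $\|g_t\|\le C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Let $\zeta_t=\sqrt d\,(u_t,r_t-1)\in\bR^{p+1}$. Choose $\beta>0$ with $\bP(|a_0|\ge2\beta)>0$, and let
\[
\Omega'=\{|a_0|\ge2\beta,\ |\zeta_0|\le1\}\subset\Omega.
\]
For a polynomial $P$ on $\bR^{p+1}$ of degree at most $k$, let $|P|$ be the Euclidean norm of its coefficients. The variable $\zeta_0$ is independent of $a_0$ and converges in law to a nondegenerate Gaussian. Hence $\bE[\one_{\Omega'}P(\zeta_0)^2]\ge c|P|^2$ for large $d$. Moreover, $P$ is $C|P|$-Lipschitz on the ball of radius $2$. So there is a constant $\kappa\in(0,1)$ such that
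\begin{equation}\label{eq:boot}
\sup_\Omega|\theta_t-\theta_0|\le\kappa d^{-1/2}
\end{equation}
implies $\bE[\one_{\Omega'}P(\zeta_t)^2]\ge c'|P|^2$. Under \eqref{eq:boot} we also have $|\zeta_t|\le C\log d$ on $\Omega$, and thus
\begin{equation}\label{eq:normeq}
\sup_\Omega|P(\zeta_t)|\le C\log^kd\;\bE[\one_{\Omega'}P(\zeta_t)^2]^{1/2}.
\end{equation}

Suppose that \eqref{eq:boot} holds up to a time $t\le d^{k/2-1}/\log^{4k}d$. Apply \eqref{eq:normeq} to the Taylor polynomials of degree $k$, at $(u,r)=(0,1)$, of $\Psi_{g_t}$ and of its first partial derivatives, written in the variable $\zeta$. By Lemma~\ref{lem:smooth}, the remainders are $O(\delta^{k+1})$ on $\Omega$. We also have $|a_t|\le K+1$ on $\Omega$ and $|a_t|\ge\beta$ on $\Omega'$. Multiplying by the respective learning rates, we obtain
\begin{equation}\label{eq:speed}
\sup_\Omega|\dot\theta_t|\le C\log^kd\,\big(\bE[|\dot\theta_t|^2]^{1/2}+\delta^{k+1}\big),
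\end{equation}
and the same holds at all earlier times.

Since $c_0=0$, we have $\calE(\rho_0)=\calE_*$. By \eqref{eq:plateau}, \eqref{eq:hermite}, and \eqref{eq:basic},
\begin{equation}\label{eq:drop}
\calE(\rho_0)-\calE(\rho_t)\le C\delta^k+C(1+t)\bP(\Omega^c)\le C\delta^k.
\end{equation}
Now integrate \eqref{eq:speed}, and use the Cauchy--Schwarz inequality together with \eqref{eq:energy} and \eqref{eq:drop}. This gives
\[
\sup_\Omega|\theta_t-\theta_0|\le C\log^kd\,\big(\sqrt{t\delta^k}+t\delta^{k+1}\big)\le Cd^{-1/2}\log^{-k/2}d.
\]
For large $d$ this is strictly better than \eqref{eq:boot}. By continuity, \eqref{eq:boot} holds on the whole interval. So does \eqref{eq:drop}, and $C\delta^k\le1/d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(iii)}

\begin{proof}
Here $k\ge4$. Let $y=|u|/r$, which is initially at most $2\delta$ on $\Omega$. Suppose that $r>0$ and $y\le4\delta$ on $\Omega$ up to a time $t\le d^{1/3}/\log d$. By \eqref{eq:basic}, $|a|\le A:=C(1+t)$. The flow commutes with $w\mapsto-w$, so both $f_t$ and the contribution of $\Omega$ to $f_t$ are even functions.

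We first show that $f_t$ is the sum of a radial function and a function $\tilde f$ with
\begin{equation}\label{eq:nonradial}
\|\tilde f\|\le CA\delta^2.
\end{equation}
The contribution of $\Omega^c$ has norm at most $CA\bP(\Omega^c)$. We split the contribution of $\Omega$ by Hermite degree and write $\hat w=w/|w|$.
\begin{itemize}
\item The part of degree $0$ is radial.
\item The part of degree $2$ is $x^\top Qx-\operatorname{tr}Q$, where $Q=\bE[\one_\Omega\,a\,s(|w|)\hat w\hat w^\top]$ for a bounded function $s$. The average of $\hat w\hat w^\top$ over $e$ is $\hat w_V\hat w_V^\top+(1-|\hat w_V|^2)I_{V^\perp}/(d-p)$, which is within $C\delta^2$ of $I_d/d$ in Frobenius norm. So this part is within $CA\delta^2$ of a multiple of $|x|^2-d$.
\item The part of degree at least $4$ has squared norm at most $CA^2\bE[(\hat w^\top\hat w')^4]$, for two independent typical neurons. Since $|\hat w^\top\hat w'|\le16\delta^2+|e^\top e'|$, this is at most $CA^2\delta^4$.
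\end{itemize}
This proves \eqref{eq:nonradial}.

The residual is thus the sum of a radial function, $f^*-c_0$, and $-\tilde f$. The radial function contributes a multiple of $w$ to $\nabla\Psi_{g_t}(w)$, with a locally bounded coefficient. Integration by parts and $\bE[\nabla h^*]=0$ give
\[
\nabla\Psi_{f^*-c_0}(w)=\bE_x[(f^*-c_0)\sigma''(w^\top x)]\,w+\bE_x\big[\nabla h^*(x_V)\big(\sigma'(w^\top x)-\sigma'(0)\big)\big].
\]
The last term lies in $V$, and by \eqref{eq:hermite} its norm is at most $C(|u|/|w|)^3|w|\le Cy^2|u|$. Finally, $\Psi_{\tilde f}$ is even in $u$ and in $r$ separately. So \eqref{eq:basic} gives $|\nabla_u\Psi_{\tilde f}|\le C\|\tilde f\||u|$ and $|\partial_r\Psi_{\tilde f}|\le C\|\tilde f\||r|$.

In particular, $r$ cannot reach zero. Multiples of $w$ do not change $y$, and therefore
\[
|\dot y|\le CA\big(y^2+\|\tilde f\|\big)y\le C(1+t)^2\delta^2y.
\]
The coefficient has integral $O(1/\log d)$ over the stated interval. Hence $y\le3\delta$, and by continuity this holds throughout. By \eqref{eq:plateau} and \eqref{eq:hermite}, $\calE(\rho_t)\ge\calE_*-CA(\delta^4+\bP(\Omega^c))\ge\calE_*-1/d$.
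\end{proof}

\section{Proofs for Section~\ref{sec:suf}}\label{app:suf}

Changing the signs of $a$ and $h^*$ if necessary, we assume that $c_0>0$. We identify $u\in V$ with the scalar $v^\top w$. Within each step, $t$ is measured from the start of that step. We will have $T_1,T_3=O(\log d)$ and $T_2=O(1)$. By \eqref{eq:basic}, all neurons then satisfy $|a|\le C$ during Steps 1--3. Statements about Step 1 hold for any $M\ge1$, and later steps use $M=n+1$.

\subsection{The Reduced Equation and a Reference Trajectory}

Let $\av{\cdot}$ denote expectation conditional on $\Omega$, and let $\|\cdot\|_\infty$ be the supremum over $\Omega$. The \emph{groups} $\Omega_i=\Omega\cap\{a_0=i\alpha\}$, $i=\pm1,\dots,\pm M$, have equal probability. We identify vectors in $\bR^{2M}$ with functions that are constant on each group, and write $\one_+$ and $\one_-$ for the indicators of $i>0$ and $i<0$. Define
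\begin{align*}
F(u,r)&=\bE[h^*(G_1)\sigma(uG_1+rG_2)]=\sum_jc_ju^jm_j\big(\sqrt{u^2+r^2}\big),\\
U_d(u,r;u',r')&=\bE\Big[\sigma(uG_1+rG_2)\,\sigma\big(u'G_1+r'(\chi G_2+\sqrt{1-\chi^2}\,G_3)\big)\Big],
\end{align*}
where $\chi$ is an independent copy of $e^\top e'$. Let $U_\infty$ be the same expression with $\chi=0$. Each derivative of $F$, $U_d$, and $U_\infty$ is bounded uniformly in $d$. Since $\bE\chi^2=1/(d-1)$, the function $U_d-U_\infty$ and each of its derivatives are $O(d^{-1/2})$ on bounded sets.

For a bounded function $\theta=(a,u,r):\Omega\to\bR^3$, set
\[
\Psi[\theta]=F-\av{a\,U_d(\,\cdot\,;u,r)},\qquad \calB(\theta)=\big(\Psi[\theta],\ a\,\partial_u\Psi[\theta],\ a\,\partial_r\Psi[\theta]\big),
\]
where the potential and its derivatives are evaluated at each neuron's own $(u,r)$. Let $\Xi=\operatorname{diag}(\xi_a,\xi_w,\xi_w)$. In Steps 1--3, conditioning on $\Omega$ changes the potential and its derivatives by $O(\bP(\Omega^c))$. The true flow therefore satisfies
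\begin{equation}\label{eq:true}
\dot\theta=\Xi\,\calB(\theta)+O(d^{-\ell})\quad\text{on }\Omega.
\end{equation}

Define $\calB_\ev$ in the same way with $h^*$ replaced by its even part. Define $\calB_0$ with $h^*$ replaced by $c_0$ and $U_d$ by $U_\infty$. The bounds above give two facts; the second also uses $c_1=c_2=0$.
\begin{itemize}
\item[(F1)] The maps $\calB,\calB_\ev,\calB_0$ are $C^2$ for the norm $\|\cdot\|_\infty$, with derivatives bounded on bounded sets uniformly in $d$.
\item[(F2)] At bounded states with $u\equiv0$, their values and first derivatives differ by $O(d^{-1/2})$.
\end{itemize}

\medskip
\paragraph{\textbf{The reference trajectory}}
On states $\bar\theta=(\bar a,0,\bar r)$ that are constant on groups, the equation $\dot{\bar\theta}=\Xi\calB_0(\bar\theta)$ is \eqref{eq:radial}. We will have $|\bar a|=O(\alpha)$, so $|R-c_0|\le c_0/2$ for small $\alpha$.

In Step 1, $\bar a_i=i\alpha$ and $\bar r_i(t)=\mathsf r(i\alpha\int_0^tR)$, where $\mathsf r'=m'(\mathsf r)$ and $\mathsf r(0)=1$. The zeros $0$ and $r_*$ of $m'$ are simple. Hence
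\begin{equation}\label{eq:conv}
|\bar r(t)-r_*\one_+|\le Ce^{-c\alpha t},\qquad\text{with $c,C$ independent of $\alpha$.}
\end{equation}
Let $R_1$ be the limit of $R$. From Step 2 on we \emph{define} $\bar r=r_*\one_+$, so the reference makes a small jump at the end of Step 1.

In Step 2, put $\mu=\av{m(\bar r)^2}$. Then $R=R_1e^{-\mu t}$ and $\bar a_i=i\alpha+m(\bar r_i)(R_1-R)/\mu$. For small $\alpha$ we can choose the constant $T_2$ so that $(R_1-R)/\mu$ ends at $(M+1)\alpha/\sigma(0)$. Let $R_3<R_1$ be the final value of $R$. Every $\bar a_i$ has increased, and now
\[
\bar a_i=(M+1+i)\alpha\in\{\alpha,\dots,M\alpha\}\quad(i<0),\qquad \bar a_i>0\quad(i>0).
\]
In Step 3 the reference is stationary, since $m'(\bar r)=0$.

\medskip
\paragraph{\textbf{The linearization}}
Let $\calJ(t)=\Xi\,\calB_0'(\bar\theta(t))$, and put
\[
\lambda=\bar aR\,m_2(\bar r),\qquad\psi=\bar a\,m_1(\bar r),\qquad HY=\lambda Y-\psi\av{\psi Y}.
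\]
Up to terms of fourth order in $(u,u')$,
\[
U_\infty=m(r)m(r')+uu'm_1(r)m_1(r')+\tfrac12u^2m_2(r)m(r')+\tfrac12u'^2m(r)m_2(r').
\]
It follows that $\calJ(0,Y,0)=(0,\xi_wHY,0)$ at all times. When $\bar r=r_*\one_+$ and $(\xi_a,\xi_w)=(0,1)$, all terms with a factor $m'(\bar r)$ vanish, and
\begin{equation}\label{eq:J}
\calJ=\operatorname{diag}\big(0,\ H,\ \bar aR\,m''(\bar r)\big),\qquad \lambda=\bar aR\,\sigma''(0)\one_-.
\end{equation}
The last block is multiplication by $\lambda_i$ for $i<0$ and by a negative number for $i>0$. On functions with mean zero in each group, $H$ is multiplication by $\lambda$. On $\bR^{2M}$, it is a symmetric matrix with $H\preceq\operatorname{diag}(\lambda)$. We obtain a third fact.
\begin{itemize}
\item[(F3)] In Steps 1 and 2, the propagator of $\dot Z=\calJ(t)Z$ has norm at most $C$. In Step 3, $e^{t\calJ}$ has norm at most $Ce^{\nu_0t}$, where $\nu_0=M\alpha R_3\sigma''(0)$.
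\end{itemize}
Indeed, in Step 1 the limit of $\calJ(t)$ has the form \eqref{eq:J} with $\lambda\le0$, so it generates a bounded semigroup. By \eqref{eq:conv}, $\calJ(t)$ differs from this limit by an integrable term, and Gr\"onwall's inequality applies. Step 2 has bounded length. In Step 3, $\max_i\lambda_i=\nu_0$.

\subsection{The Linear Response to the Odd Part}

Set
\[
\eta=\frac{\ell c_\ell m_\ell(r_*)r_*^{\ell-1}}{m_1(r_*)}\av{u_0^{\ell-1}},\qquad q=\frac{u_0^{\ell-1}}{\av{u_0^{\ell-1}}},\qquad b=\bar a\,m_1(r_*)\frac{m_\ell(\bar r)\bar r^{\ell-1}}{m_\ell(r_*)r_*^{\ell-1}}.
\]
Replacing $v$ by $-v$ if necessary, we have $\eta>0$. Since $\ell-1$ is even, $\eta\asymp d^{-(\ell-1)/2}$. The function $q$ is $\tO(1)$ and has mean one in each group. When $\bar r=r_*\one_+$, we have $b=\psi\one_+$.

Let $Y$ start from zero and solve, through Steps 1--3,
\begin{equation}\label{eq:Y}
\dot Y=\xi_w(HY+bq).
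\end{equation}
We will show that $\eta Y$ approximates the displacement caused by the odd part of $h^*$. The vector $y\in\bR^{2M}$ of group means of $Y$ solves $\dot y=\xi_w(Hy+b)$. In Step 1 this equation does not involve $d$.

\begin{lemma}\label{lem:ystar}
For small $\alpha$, the solution $y(t)$ of Step 1 converges exponentially fast to a vector $y^*$ with positive entries. Moreover, $y_i^*=\sigma'(0)/(R_1\sigma''(0))$ for $i<0$, and $\av{\psi^{(1)}y^*}=1$, where $\psi^{(1)}$ is the limit of $\psi$ in Step 1.
\end{lemma}

\begin{proof}
The constants written in this proof are independent of $\alpha$. By \eqref{eq:conv}, the coefficients $\lambda,\psi,b$ are $O(\alpha)$ and differ from their limits by $O(\alpha e^{-c\alpha t})$. In particular $H(t)\preceq C\alpha e^{-c\alpha t}I$, which gives $|y(t)|\le C\alpha t$.

In the limiting equation, the rows $i>0$ read $\dot y_i=\psi_i^{(1)}(1-\av{\psi^{(1)}y})$, and the rows $i<0$ read $\dot y_i=i\alpha\big(R_1\sigma''(0)y_i-\sigma'(0)\av{\psi^{(1)}y}\big)$. So its equilibria are exactly the vectors that satisfy the two stated identities, and such vectors exist. The difference between $y(t)$ and one of them solves a linear equation with a constant symmetric negative semidefinite matrix and an exponentially decaying source. Diagonalizing the matrix shows that $y(t)$ converges exponentially fast to an equilibrium $y^*$.

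It remains to prove that $y_i^*>0$ for $i>0$. For such $i$,
\[
\dot y_i=i\alpha\,m_1(r_*)\big(1-\av{\psi y}\big)+O\big(\alpha(1+\alpha t)e^{-c\alpha t}\big).
\]
Integrating $\dot y_i-i\dot y_1$ gives $y_i^*=iy_1^*+O(1)$. For $i<0$ we have $\psi_i^{(1)}y_i^*<0$, so $\av{\psi^{(1)}y^*\one_+}\ge1$. Since $0<\psi_i^{(1)}\le C\alpha$ for $i>0$, this forces $y_1^*\ge c/\alpha-C$. All entries are therefore positive for small $\alpha$.
\end{proof}

\begin{lemma}\label{lem:seed}
Let $\alpha$ be small, and let $H,\psi,b$ take their values in Step 3. Let $\nu$ be the largest eigenvalue of $H$ on $\bR^{2M}$, and put $\nu'=(1-1/M)\nu_0$. Then all other eigenvalues are at most $\nu'$, and
\begin{equation}\label{eq:gap}
0<\nu'<\nu\le\nu_0\le\Big(1+\frac1{2\ell}\Big)\nu.
\end{equation}
An eigenvector $\phi$ for $\nu$ has distinct entries $\phi_{-1},\dots,\phi_{-M}$, and $\Gamma:=\av{\phi\,(Hy^*+b)}\ne0$.
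\end{lemma}

\begin{proof}
The two largest entries of $\lambda$ are $\nu_0$ and $\nu'$, and $\nu_0\asymp\alpha$. The matrix $\operatorname{diag}(\lambda)-H$ is positive semidefinite with norm $O(\alpha^2)$. The claims about eigenvalues follow from Weyl's inequalities.

The eigenvector satisfies $(\lambda_i-\nu)\phi_i=\psi_i\av{\psi\phi}$, and all $\psi_i$ are positive. Suppose that $\av{\psi\phi}=0$. Since $\nu>\nu'$, the vector $\phi$ would then be supported on a single index, which contradicts $\av{\psi\phi}=0$. We may thus normalize $\av{\psi\phi}=1$, and then $\phi_i=\psi_i/(\lambda_i-\nu)$. For $i<0$, the numbers $1/\phi_i=(R_3\sigma''(0)-\nu/\bar a_i)/\sigma'(0)$ are distinct. For $i>0$, we have $\phi_i=-\psi_i/\nu<0$, so $\av{\psi\phi\one_-}>1$.

Step 2 increased every entry of $\psi$, and $y^*$ is positive. Hence $L:=\av{\psi y^*}>\av{\psi^{(1)}y^*}=1$. By Lemma~\ref{lem:ystar} and \eqref{eq:J}, $\lambda y^*=(R_3/R_1)\psi\one_-$. Therefore
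\[
Hy^*+b=(1-L)\psi-(1-R_3/R_1)\psi\one_-,
\]
and $\Gamma=(1-L)-(1-R_3/R_1)\av{\psi\phi\one_-}<0$.
\end{proof}

We now fix $\alpha$ and let constants depend on it. Take $T_1=C_1\log d$, with $C_1$ so large that at time $T_1$ both $\bar r$ and $y$ are within $d^{-3\ell}$ of their limits. For a small constant $\bar s$ and a parameter $s\in[1/\log d,\bar s]$, take
\[
T_3=\nu^{-1}\log(s/\eta).
\]
Constants below do not depend on $s$ or $\bar s$. By \eqref{eq:gap}, for large $d$,
\begin{equation}\label{eq:growth}
e^{\nu_0T_3}\le\eta^{-2}\le d^\ell,\qquad e^{(\nu_0-\nu)T_3}\le\eta^{-1/(2\ell)}\le d^{1/4}.
\end{equation}

\begin{lemma}\label{lem:Y}
In Steps 1 and 2, $\|Y\|_\infty=\tO(1)$. At the end of Step 1, $Y=y_i^*+\tO(d^{-3\ell})$ on $\Omega_i$ for $i<0$. In Step 3,
\[
Y(t)=\gamma e^{\nu t}\phi+O(e^{\nu't})+\tO(1),\qquad \gamma=\frac{\Gamma}{\nu\av{\phi^2}}\ne0.
\]
\end{lemma}

\begin{proof}
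The fluctuation $W=Y-y$ solves $\dot W=\xi_w(\lambda W+b(q-1))$. In Step 1 we have $\dot{\bar r}=\lambda\bar r$, and $b/\bar r$ is bounded. Hence
\[
W(t)=(q-1)\,\bar r(t)\int_0^tb/\bar r=\tO(\bar r(t)).
\]
This proves the first two claims. In Step 3, for $i<0$ we have $b_i=0$, so $W=\tO(d^{-2\ell})$ by \eqref{eq:growth}. For $i>0$ we have $\lambda_i=0$, so $W=\tO(1)$.

Replacing the initial value of $y$ in Step 3 by $y^*$ changes $y(t)$ by $O(d^{-2\ell})$. After this replacement, $\dot y(t)=e^{tH}(Hy^*+b)$. Integrate and apply Lemma~\ref{lem:seed}.
\end{proof}

\subsection{From the Linear Response to the Nonlinear Flow}

Let $\theta^\ev$ solve $\dot\theta^\ev=\Xi\calB_\ev(\theta^\ev)$ on $\Omega$, with the same initial value as $\theta$. This flow commutes with the reflection $u\mapsto-u$, so its potential is even in $u$ as well as in $r$.

We record a consequence of evenness. For a potential $\Psi$ that is even in $r$, we have $\partial_r\Psi(u,r)=r\int_0^1\partial_r^2\Psi(u,\tau r)\,d\tau$. The reference potential is $R\,m(\sqrt{u^2+r^2})$, and for it this integral equals $R\,m_2(\bar r)$ at $(0,\bar r)$. By the bounds on $F$ and $U_d$, as long as $\|\theta-\bar\theta\|_\infty\le1$,
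\begin{equation}\label{eq:mult}
\dot r=\xi_w\Big(\lambda+O\big(\|\theta-\bar\theta\|_\infty+d^{-1/2}\big)\Big)r .
\end{equation}
With $\theta^\ev$ in place of $\theta$, this equation holds for $r^\ev$. It also holds for $u^\ev$, because $\partial_u^2$ of the reference potential at $(0,\bar r)$ is again $R\,m_2(\bar r)$.

\begin{lemma}\label{lem:even}
In Steps 1--3, $\|\theta^\ev-\bar\theta\|_\infty=\tO(d^{-1/2})$ and $u^\ev=u_0\bar r+\tO(d^{-1})$.
\end{lemma}

\begin{proof}
Put $E=\theta^\ev-\bar\theta$, which is initially $O(\delta)$. We work up to the first time at which $\|E\|_\infty\ge d^{-1/3}$. By (F1) and (F2),
\[
\dot E=\calJ E+O(d^{-1/2}).
\]
In Steps 1 and 2, (F3) gives $\|E\|_\infty=\tO(d^{-1/2})$; the jump of the reference is at most $d^{-3\ell}$.

In Step 3, $a^\ev$ is frozen, and we bound the other components separately. Recall that $\exp\int_0^t\lambda=\bar r(t)$ in Step 1. For $i<0$, \eqref{eq:mult} and \eqref{eq:growth} then give
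\[
|u^\ev|+|r^\ev|\le Cd^{-3\ell}e^{\nu_0T_3}\le Cd^{-2\ell}
\]
in Steps 2 and 3. For $i>0$ we have $\lambda_i=0$ in Step 3, so $u^\ev=O(\delta)$. For such $i$, the last row of \eqref{eq:J} is multiplication by a negative number, so $r^\ev-r_*$ remains $\tO(d^{-1/2})$.

The threshold $d^{-1/3}$ is therefore never reached, which proves the first claim. Inserting this bound in \eqref{eq:mult} for $u^\ev$ proves the second.
\end{proof}

\begin{lemma}\label{lem:nonlinear}
Let $\bar s$ be small enough. Uniformly on $\Omega_i$ for $i<0$,
\begin{align}
u&=\eta\big(y_i^*+\tO(d^{-1/2})\big),& |r|&\le Cd^{-3\ell}&&\text{at the end of Step 1},\label{eq:end1}\\
u&=\gamma s\phi_i+O(s^2),& |r|&\le Cd^{-2\ell}&&\text{at the end of Step 3}.\label{eq:end3}
\end{align}
\end{lemma}

\begin{proof}
The part of $F$ that is odd in $u$ equals $u^\ell$ times a smooth function whose value at $u=0$ is $c_\ell m_\ell(r)$. By Lemma~\ref{lem:even},
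\begin{align*}
\calB(\theta^\ev)-\calB_\ev(\theta^\ev)&=\big(0,\ \bar a\,\ell c_\ell m_\ell(\bar r)(u_0\bar r)^{\ell-1},\ 0\big)+\tO(d^{-\ell/2})\\
&=\eta\,(0,bq,0)+\tO(\eta d^{-1/2}).
\end{align*}
Put $D=\theta-\theta^\ev$ and $Z=D-\eta(0,Y,0)$. Both vanish initially. As long as $\|D\|_\infty\le1/2$, (F1), (F2), and Lemma~\ref{lem:even} give
\[
\calB(\theta)-\calB(\theta^\ev)=\calB_0'(\bar\theta)D+\tO(d^{-1/2})\|D\|_\infty+O(\|D\|_\infty^2).
\]
Combining the two displays with \eqref{eq:true} and \eqref{eq:Y}, we obtain
\begin{equation}\label{eq:Z}
\dot Z=\calJ Z+\calR,\qquad\|\calR\|_\infty\le\tO(d^{-1/2})\big(\eta+\|D\|_\infty\big)+C\|D\|_\infty^2 .
\end{equation}

Consider Steps 1 and 2. As long as $\|Z\|_\infty\le\eta$, Lemma~\ref{lem:Y} gives $\|D\|_\infty=\tO(\eta)$. Since $\eta=O(1/d)$, it follows that $\|\calR\|_\infty=\tO(\eta d^{-1/2})$. By (F3), $\|Z\|_\infty=\tO(\eta d^{-1/2})$. By continuity, this bound holds throughout both steps.

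In Step 3, put $s_t=\eta e^{\nu t}\in[\eta,s]$. As long as $\|Z\|_\infty\le s_t$, Lemma~\ref{lem:Y} gives $\|D\|_\infty\le Cs_t+\tO(\eta)$, and hence $\|\calR\|_\infty\le\tO(d^{-1/2})s_t+Cs_t^2$. Apply Duhamel's formula to \eqref{eq:Z}, using (F3) and $2\nu>\nu_0$, and then use \eqref{eq:growth}:
\begin{equation}\label{eq:Z3}
\|Z(t)\|_\infty\le\tO(\eta d^{-1/2})e^{\nu_0t}+Cs_t^2\le\big(\tO(d^{-1/4})+Cs_t\big)s_t.
\end{equation}
For small $\bar s$ and large $d$, this is at most $s_t/2$. So \eqref{eq:Z3} holds throughout Step 3.

These bounds show that $\|\theta-\bar\theta\|_\infty$ has time integral $O(1)$ over Steps 1--3. The bounds on $r$ now follow from \eqref{eq:mult}, the choice of $T_1$, and \eqref{eq:growth}. For $i<0$, we have $|u-\eta Y|\le|u^\ev|+\|Z\|_\infty$, and $|u^\ev|\le Cd^{-2\ell}$ at the two times in question. Lemma~\ref{lem:Y} then gives the formulas for $u$. In \eqref{eq:end3} we also use that $\eta e^{\nu'T_3}=s(\eta/s)^{1-\nu'/\nu}$ is at most a negative power of $d$, and that every such term is $O(s^2)$ because $s\ge1/\log d$.
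\end{proof}

\subsection{Proofs of Proposition~\ref{prop:align} and Theorem~\ref{thm:upper}}

\begin{proof}[Proof of Proposition~\ref{prop:align}]
The proof of \eqref{eq:end1} involves only Step 1, so it is valid for all $M\ge1$. Since $y_i^*>0$, it gives $u\ge c\eta$ and $|r|/u\le Cd^{-3\ell}/\eta\le1/d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix the weights $w$ at the end of Step 3. We first construct a good second layer. Write $h^*(z)=\sum_{j=0}^nh_jz^j$, and consider the linear system
\[
\sum_{i<0}\beta_i\,\bE[u^j\mid\Omega_i]=\frac{j!\,h_j}{\sigma^{(j)}(0)},\qquad j=0,\dots,n,
\]
in $M=n+1$ unknowns. Divide row $j$ by $s^j$. By \eqref{eq:end3}, the matrix then has entries $(\gamma\phi_i)^j+O(s)$. By Lemma~\ref{lem:seed}, it is a small perturbation of a fixed invertible Vandermonde matrix. For small $\bar s$, the system thus has a solution with $|\beta|\le Cs^{-n}$.

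Let $a^\dagger=\beta_i/\bP(\Omega_i)$ on $\Omega_i$ for $i<0$, and let $a^\dagger=0$ on all other neurons. Let $f^\dagger$ be the resulting network. Taylor's theorem and \eqref{eq:end3} give, on these groups,
\[
\Big\|\sigma(w^\top x)-\sum_{j=0}^n\frac{\sigma^{(j)}(0)}{j!}u^j(v^\top x)^j\Big\|\le C\big(s^{n+1}+d^{-2\ell}\big)\le Cs^{n+1}.
\]
Hence $\|f^\dagger-f^*\|\le Cs$.

Step 4 is the gradient flow in $L^2(\rho_0)$ of the loss as a function of $a$ alone. This function, which we denote by $\calE(a)$, is convex. Therefore
\[
\frac{d}{dt}\,\frac12\bE|a_t-a^\dagger|^2\le\calE(a^\dagger)-\calE(a_t).
\]
At the start of the step, $\bE|a-a^\dagger|^2\le Cs^{-2n}$. Since the loss is nonincreasing, integration gives
\[
\calE(a_{T_4})\le Cs^2+Cs^{-2n}/T_4.
\]
Take $s=\bar s\sqrt\epsilon$, which is at least $1/\log d$ for large $d$. If $\bar s$ is small and $T_4$ is a large multiple of $\epsilon^{-(n+1)}$, the right side is at most $\epsilon$. Finally, $T_1+T_2+T_3\le C\log d$, and none of the four times depends on $v$.
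\end{proof}

\section{Further Discussion of Assumption~\ref{asp:act} and Theorem~\ref{thm:upper}}

\subsection{Verification of Assumption~\ref{asp:act}}\label{app:bump}

\begin{proposition}
The activation $\sigma(\zeta)=e^{-(\zeta-2)^2/2}$ satisfies Assumption~\ref{asp:act} with $r_*=\sqrt3$, for every $n$ and every odd $\ell\ge3$.
\end{proposition}

\begin{proof}
Put $\tau=\sqrt{1+r^2}$. Then $\bE[\sigma(\zeta+rG)]=\tau^{-1}e^{-(\zeta-2)^2/(2\tau^2)}$. Differentiating at $\zeta=0$ gives
\[
m_j(r)=\tau^{-1-j}e^{-2/\tau^2}\He_j(2/\tau).
\]
So $m'(r)=rm_2(r)$ is positive on $(0,\sqrt3)$ and has a simple zero at $\sqrt3$. Moreover, $\sigma^{(j)}(0)$ has the sign of $\He_j(2)$, and $m_j(r_*)$ has the sign of $\He_j(1)$. This gives the four positivity conditions.

It remains to check that $\He_j(2)\ne0$ and $\He_\ell(1)\ne0$. The polynomial $\He_j$ has integer coefficients, and its lowest nonzero coefficient is $\pm(j-1)!!$ for even $j$ and $\pm j!!$ for odd $j$. This coefficient is odd, so $2$ is not a root. For $i\ge1$, the coefficient of $z^{\ell-2i}$ in $\He_\ell$, multiplied by $2^i$, equals $\pm\ell\cdot\frac{(\ell-1)!}{(\ell-2i)!\,i!}$, which is a multiple of $\ell$. Since $\ell$ is odd, $\He_\ell(1)\equiv1\pmod\ell$.
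\end{proof}

\subsection{Finite-Width Result Implied by Theorem~\ref{thm:upper}}

\begin{corollary}\label{cor:width}
In the setting of Theorem~\ref{thm:upper}, there is a constant $C'$ such that the following holds for each fixed $\epsilon\in(0,1]$. Draw $N\ge d^{C'}$ neurons independently from $\rho_0$, and run Algorithm~\ref{alg} from their empirical measure. With probability $1-o(1)$ as $d\to\infty$, the loss is at most $2\epsilon$ at a time $O(\log d)$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:stab} to the uniform measure on the $N$ neurons, with $B=\|f^*\|+K^2$. As comparison, take the mean-field trajectories from the same initial points, with $\bar g_t$ the mean-field residual. These trajectories are independent, so the expectation of $\|\bar g_t-f^*+\bar f_t\|$ is at most $AK/\sqrt N$. In Steps 1--3, $A\le C$ and the duration is at most $C\log d$, with $C$ independent of $\epsilon$. In Step 4, both $A$ and the duration are bounded in terms of $\epsilon$. By Gr\"onwall's inequality, the expected distance between the two final networks is at most $C_\epsilon d^{C}/\sqrt N$. Markov's inequality completes the proof.
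\end{proof}

\end{document}
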